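# Separating the partition inequalities of the (1,2)-survivable network design problem with polylogarithmically many maximum flows per terminal

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a connected graph with $n$ nodes and $m$ edges, in which the nodes of a nonempty set $T$ have connectivity type 2 and all others have type 1. Kerivin and Mahjoub separated the associated partition inequalities in polynomial time by submodular function minimization. We give a randomized algorithm that, for a nonnegative rational point, finds a most violated partition inequality with high probability, using $O(|T|\log^2 n)$ maximum flow computations in networks with $O(m+n\log n)$ arcs. For points with polynomially bounded entries and common denominator, it runs in time $|T|\,m^{1+o(1)}$. We also show that, under the Orthogonal Vectors conjecture, this bound in $|T|$ and $m$ cannot be improved by a polynomial factor, even for points that satisfy all cut inequalities.

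*Keywords:* Survivable network; Partition inequalities; Separation algorithm; Maximum flow; Conditional lower bound

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n\ge 2$ nodes and $m$ edges, in which each edge has a cost and each node $v$ has a *connectivity type* $r(v)\in\{1,2\}$. Parallel edges are allowed, but loops are not. The *$(1,2)$-survivable network design problem* asks for a cheapest subgraph that joins any two nodes $u,v$ by $\min\{r(u),r(v)\}$ edge-disjoint paths. We call the nodes of type 2 *terminals* and denote their set by $T$. A single terminal imposes no extra requirement, so we assume $T\neq\emptyset$.

The problem is NP-hard and arises in the planning of telecommunication networks; see [15] for a survey. Cutting plane methods for it use the partition inequalities of Grötschel, Monma and Stoer [11,12]. Kerivin and Mahjoub [14, Theorem 4.2] proved that these inequalities can be separated in polynomial time, by $O(|T|)$ minimizations of a submodular function. Barahona and Kerivin [3] later gave a dedicated combinatorial algorithm, which uses polynomially many minimum cut computations.

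Here we show that $O(\log^2 n)$ maximum flow computations per terminal are enough. For polynomially bounded data this gives the running time $|T|\,m^{1+o(1)}$, which is almost linear when there are $m^{o(1)}$ terminals. Unlike the algorithms of [3,14], ours is randomized. Every inequality it outputs is violated, but with a small probability it may miss a violation. We also prove a matching lower bound under the Orthogonal Vectors conjecture.

Our algorithm follows a scheme introduced by Fleischmann, Li, Saranurak and Wang [8] for directed minimum cuts, in which a random tree is repeatedly improved by mixing it with a rounded flow. Chandrasekaran and Sagar [6] carried the scheme over to partitions without terminals. Fleischmann, Saranurak, Wang and Zhou [9] developed a slower form of mixing in order to pack trees in unit-capacity graphs, and this is the form we use. Our contributions are a network that enforces the terminal constraint, the proof that the scheme converges with this network, and the lower bound.

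Section 2 defines the inequalities and reviews their separation. Section 3 describes the mixing step. Section 4 gives the separation algorithm, and Section 5 the lower bound.

## 2. Partition inequalities

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. For a multiset $F$ of edges on $V$, let $F[X]$ consist of those with both ends in $X$. For a partition $P$ of $V$ into $|P|$ nonempty parts, let $\delta(P)$ be the set of edges of $G$ joining different parts. We say that $P$ *separates* a set of nodes if no part contains the whole set. The *partition inequality* of $P$ is

$$x(\delta(P))\ \ge\ \begin{cases}|P| & \text{if $P$ separates $T$,}\\ |P|-1&\text{otherwise.}\end{cases}\tag{2.1}$$

These are the inequalities (2.2) of [14]. Those with $|P|=2$ are the *cut inequalities*.

Let $x\in\mathbb Q_+^E$ be the point to be separated, and put

$$\sigma(P)=x(\delta(P))-|P|+1 .$$

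The *violation* of (2.1) is its right-hand side minus its left-hand side. It equals $1-\sigma(P)$ if $P$ separates $T$, and $-\sigma(P)$ otherwise. So we have to minimize $\sigma$ over all partitions, and also over those that separate $T$.

For the first problem, Cunningham [7] used $m$ minimum cut computations and Barahona [2] used $n$. The randomized algorithm of Chandrasekaran and Sagar [6] uses $O(\log n)$.

The second problem is the main subject of [3,14]. The case $T=V$ had been solved by Baïou, Barahona and Mahjoub [1]. After fixing one terminal $s$, the problem splits into $|T|-1$ problems of the form

$$\min\{\sigma(P)\ :\ P\text{ separates }\{s,t\}\}.\tag{2.2}$$

Bérczi, Chandrasekaran, Király and Szabo [4] solve a parametric version of (2.2), for general submodular functions, in polynomial time.

The result of [6] does not directly give a comparable bound for (2.2). It can be used to evaluate the submodular function of [14], but a general minimization algorithm such as [17] makes about $n^2$ evaluations. Moreover, the analysis in [6] relies on the minimum being at most zero, which holds there because $\sigma(\{V\})=0$. The minimum in (2.2) can be arbitrarily large.

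We count arithmetic operations, comparisons and tosses of a coin with rational bias as single *operations*. The notation $\tilde O$ hides factors polylogarithmic in $m$. Maximum flows are taken to be integral when the capacities are. We call $x$ *polynomially bounded* if, for some integer $Q\le m^{O(1)}$, its entries are multiples of $1/Q$ and at most $Q$.

## 3. Guide trees

We use three known results.

**Theorem 3.1** (Nash-Williams [18]). *A multiset $M$ of edges on $V$ can be partitioned into $k$ forests if and only if $|M[X]|\le k(|X|-1)$ for every nonempty $X\subseteq V$.*

**Theorem 3.2** (Gabow [10]). *Suppose that a digraph with $m'$ arcs, possibly parallel, has a root such that at least $k$ arcs enter every nonempty node set avoiding the root. Then $k$ arc-disjoint spanning trees, with directions ignored, can be found in time $km'\log^{O(1)}m'$.*

**Theorem 3.3** (Kang and Payor [13]). *Given a circulation in a digraph with $m'$ arcs, one can draw a random integral circulation in $O(m'\log m')$ operations, such that the value on each arc is rounded up or down and is preserved in expectation.*

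This section gives a version of the mixing step of [9, Section 4], in which a rounded flow is added to $O(\log n)$ copies of a tree. We claim no novelty for that idea. We give a full construction because we need arbitrary capacities, as well as information about cuts.

A *guide tree* is any tree $\tau$ on the node set $V$. Its edges are called *tree edges*. They need not occur in $G$, and we treat them as objects distinct from the elements of $E$. Put

$$L=\lfloor\log_2 n\rfloor,\qquad \ell=2L .$$

We define *regions* by centroid decomposition. The set $V$ is a region. In each region $R$ we choose a *centre* $c_R$ whose deletion from the subtree on $R$ leaves components of at most $|R|/2$ nodes. Those components that have at least two nodes are again regions. Every node lies in at most $L$ regions.

A *link* is either a tree edge, or a pair $(v,R)$ with $R$ a region and $v\in R\setminus\{c_R\}$. The *ends* of $(v,R)$ are $v$ and $c_R$. Let $\Gamma(\tau)$ be the digraph whose nodes are the edges of $G$ and the links, with the following successors.

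- For $e=uv\in E$, let $R$ be the smallest region containing $u$ and $v$. Then $c_R$ lies on the path of $\tau$ from $u$ to $v$. The successors of $e$ are the links $(w,R)$ with $w\in\{u,v\}\setminus\{c_R\}$.
- For a link $(v,R)$, let $v'$ be the node after $v$ on the path of $\tau$ from $v$ to $c_R$. The successors of $(v,R)$ are the tree edge $vv'$ and, if $v'\ne c_R$, the link $(v',R)$.
- Tree edges have no successors.

This digraph is acyclic, has $O(m+n\log n)$ arcs, and can be built in $\tilde O(m)$ operations.

A set $K$ of links *blocks* $D\subseteq E$ if every directed path of $\Gamma(\tau)$ from $D$ to a tree edge contains a link of $K$. Let $\operatorname{rk}(D)$ be $n$ minus the number of components of $(V,D)$.

**Lemma 3.4.** (a) *If $K$ blocks $D$, then $\operatorname{rk}(D)\le|K|$.*

(b) *Let $X\subseteq V$ be nonempty, and let $k=|X|-|\tau[X]|$ be the number of components that it induces in $\tau$. Then $E[X]$ is blocked by a set $K\supseteq\tau[X]$ with $|K|\le|\tau[X]|+\ell(k-1)$.*

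**Proof.** (a) Regard each link of $K$ as an edge joining its ends. Call a node $\mu$ of $\Gamma(\tau)$ *covered* if every directed path from $\mu$ to a tree edge, including a path of length zero, meets $K$. We show by induction, in reverse topological order, that the ends of a covered node $\mu$ are connected in $(V,K)$.

This is clear if $\mu\in K$. Otherwise $\mu$ is not a tree edge, and all its successors are covered. Regarded as edges, these successors form a path between the ends of $\mu$, so the claim follows.

All edges of $D$ are covered. Hence $(V,D)$ has at least as many components as $(V,K)$, which has at least $n-|K|$.

(b) Let $\tau_X$ be the smallest subtree of $\tau$ containing $X$. Call a node of $X$ a *border node* if it has a neighbour in $\tau_X$ outside $X$. In $\tau_X$, contract each of the $k$ components induced by $X$. The result is a tree with $k+h$ nodes, say, in which the $h$ nodes outside $X$ have degree at least two. The degrees of the contracted nodes therefore sum to at most $2(k+h-1)-2h$. So there are at most $2(k-1)$ border nodes.

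Let $K$ consist of $\tau[X]$ and all links $(v,R)$ in which $v$ is a border node. Then $|K|\le|\tau[X]|+2L(k-1)$. A directed path from $e\in E[X]$ to a tree edge has the form

$$e,\ (v_0,R),\ (v_1,R),\ \dots,\ (v_j,R),\ v_jv_{j+1}.$$

Here $v_0$ is an end of $e$, and $v_0,\dots,v_{j+1}$ lie on the path of $\tau$ between the ends of $e$, hence in $\tau_X$. If all these nodes are in $X$, then $v_jv_{j+1}\in K$. Otherwise take the first $i$ with $v_{i+1}\notin X$. Then $v_i$ is a border node and $(v_i,R)\in K$. □

A *routing* of $z\in\mathbb Q_+^E$ is a flow in $\Gamma(\tau)$ in which each $e\in E$ emits $z(e)$ units, only the tree edges absorb flow, and at most one unit enters each link.

**Lemma 3.5.** *Given $\tau$ and a routing of $z$, one can draw a random guide tree $\tau'$ such that*

$$\mathbb E\,|\tau'[X]|\ \ge\ \Bigl(1-\frac1\ell\Bigr)|\tau[X]|+\frac1\ell\,z(E[X])\qquad\text{for all }X\subseteq V.\tag{3.1}$$

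*This takes one maximum flow computation in a network with $O(n\log n)$ arcs, and $\tilde O(m)$ further operations.*

**Proof.** Split each link into an arc that carries the flow through it. Add a new node that feeds each $e\in E$ and collects the flow from the tree edges. This gives a circulation, which we round by Theorem 3.3.

As $\Gamma(\tau)$ is acyclic, the rounded circulation yields a family of directed paths from $E$ to tree edges. No two of them share a link, and the expected number starting at $e$ is $z(e)$. For each tree edge that lies on none of these paths, add the path consisting of that tree edge alone. There are now exactly $n-1$ link-disjoint paths. Let $F$ be the multiset of their first elements, viewed as edges on $V$. Then

$$|F|=n-1,\qquad \mathbb E\,|F[X]|\ge z(E[X])\quad\text{for all }X\subseteq V.\tag{3.2}$$

Let $M$ consist of $F$ and $\ell-1$ copies of $\tau$. Take $X$, $k$ and $K$ as in Lemma 3.4(b). The path of every element of $F[X]$ meets $K$, so $|F[X]|\le|K|$. Hence

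$$|M[X]|\ \le\ \ell\,|\tau[X]|+\ell(k-1)\ =\ \ell(|X|-1).\tag{3.3}$$

Since $|M|=\ell(n-1)$, Theorem 3.1 shows that $M$ is a disjoint union of $\ell$ spanning trees.

To find such trees, fix a root and orient $M$ so that the root has in-degree $0$ and every other node has in-degree $\ell$. Such an orientation exists, since each tree can be directed away from the root. One is found by a maximum flow that assigns every edge to one of its ends. By (3.3), a nonempty set $X$ avoiding the root is entered by $\ell|X|-|M[X]|\ge\ell$ arcs. So Theorem 3.2 partitions $M$ into $\ell$ spanning trees in $\tilde O(n)$ operations.

Let $\tau'$ be one of these trees, chosen uniformly at random. Then $\mathbb E\,|\tau'[X]|=\mathbb E\,|M[X]|/\ell$, and (3.1) follows from (3.2). □

## 4. Separation of partition inequalities

We first solve problem (2.2) for two distinct nodes $s,t$. Given a guide tree $\tau$, we build a network $\mathcal N(\tau)$. Its nodes are a new source $o$, the nodes of $V$, and two nodes $\mu^-,\mu^+$ for each node $\mu$ of $\Gamma(\tau)$. The sink is $s$. A *large* arc is one to which we assign capacity $x(E)+1$. The arcs are:

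1. an arc $(o,v)$ of capacity $1$ for each $v\in V\setminus\{s,t\}$, and a large arc $(o,t)$;
2. for each $e\in E$, an arc $(e^-,e^+)$ of capacity $x(e)$, and large arcs $(v,e^-)$ and $(e^+,v)$ for both ends $v$ of $e$;
3. an arc $(\lambda^-,\lambda^+)$ of capacity $1$ for each link $\lambda$;
4. a large arc $(\mu^+,\lambda^-)$ for each arc $(\mu,\lambda)$ of $\Gamma(\tau)$;
5. a large arc $(f^+,s)$ for each tree edge $f$.

Thus flow that passes through an edge of $G$ may either continue in $G$ towards $s$ or drain into $\Gamma(\tau)$. The first option and the large supply at $t$ have no counterpart in the network of [6].

The cut with source side $\{o\}\cup(V\setminus\{s\})\cup\{e^-:e\in E\}$ has capacity $x(E)$. So no minimum cut contains a large arc.

Fix a maximum flow, and let $\nu$ be its value. For $e\in E$, let $z(e)$ be the total flow on the arcs of type 4 leaving $e^+$. Then $z\le x$, and the flow on the arcs of type 4 is a routing of $z$.

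**Lemma 4.1.** *From a minimum cut of $\mathcal N(\tau)$ one obtains, in linear time, a partition $P_\tau$ that separates $\{s,t\}$ and satisfies $\sigma(P_\tau)\le\nu-(n-1)$.*

**Proof.** Let $S$ be the source side of the cut, and put

$$W=S\cap V,\qquad D=\{e\in E: e^+\in S\},\qquad K=\{\text{links }\lambda:\lambda^-\in S,\ \lambda^+\notin S\}.$$

We have $s\notin W$. Since no large arc leaves $S$, we also have $t\in W$ and $D\subseteq E[W]$, and $e^-\in S$ for every edge $e$ with an end in $W$. Furthermore $K$ blocks $D$. Indeed, along a directed path from $D$ to a tree edge that avoids $K$, every $\mu^+$ would lie in $S$, and then so would $s$.

Let $J=(\delta(W)\cup E[W])\setminus D$. Counting the arcs of types 1, 2 and 3 that leave $S$, and using Lemma 3.4(a), we get

$$\nu\ \ge\ (n-1-|W|)+x(J)+|K|\ \ge\ (n-1-|W|)+x(J)+\operatorname{rk}(D).$$

Let $P_\tau$ consist of $V\setminus W$ and the components of $(W,D)$. This partition separates $\{s,t\}$. It satisfies $\delta(P_\tau)\subseteq J$ and $|P_\tau|-1=|W|-\operatorname{rk}(D)$. Therefore

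$$\sigma(P_\tau)\le x(J)-|W|+\operatorname{rk}(D)\le\nu-(n-1).\qquad\square$$

For the analysis, fix an optimal solution $P^*$ of (2.2). Let $C_1,\dots,C_k$ be its parts that do not contain $s$, and define

$$\Phi(\tau)=\sum_{i=1}^k\bigl(|C_i|-1-|\tau[C_i]|\bigr).$$

This is an integer between $0$ and $n$, and it vanishes exactly when every $C_i$ induces a subtree of $\tau$. It is the excess of [6], except that the part containing $s$ is left out. That part need never become connected in the guide tree.

**Lemma 4.2.** *Let $\tau'$ be drawn from $\tau$ and $z$ as in Lemma 3.5. Then*

$$\mathbb E\,\Phi(\tau')\ \le\ \Bigl(1-\frac1\ell\Bigr)\Phi(\tau)-\frac{\sigma(P_\tau)-\sigma(P^*)}{\ell}.\tag{4.1}$$

**Proof.** Let $C=C_1\cup\dots\cup C_k$, so that $t\in C$ and $s\notin C$. Consider the following set of nodes of $\mathcal N(\tau)$:

$$Y=C\cup\{e^-,e^+: e\in E[C]\}\cup\{e^-:e\in\delta(C)\}.$$

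It contains neither the source nor the sink. There are $n-1-|C|$ arcs from $o$ to nodes outside $Y$. They all have capacity $1$, because $t\in C$. So at least $\nu-(n-1)+|C|$ units of flow enter $Y$.

The only arcs leaving $Y$ are the arcs $(e^-,e^+)$ with $e\in\delta(C)$, and the arcs of type 4 out of $e^+$ with $e\in E[C]$. By flow conservation and $z\le x$,

$$\nu-(n-1)+|C|\ \le\ x(\delta(C))+z(E[C])\ \le\ x(\delta(P^*))+\sum_{i=1}^k z(E[C_i]).$$

We have $x(\delta(P^*))=\sigma(P^*)+k$. Together with Lemma 4.1, this gives

$$\sum_{i=1}^k z(E[C_i])\ \ge\ \sum_{i=1}^k(|C_i|-1)+\sigma(P_\tau)-\sigma(P^*).$$

Summing (3.1) over $X=C_1,\dots,C_k$ and substituting this bound yields (4.1). □

**Theorem 4.3.** *Let $x\in\mathbb Q_+^E$ and $0<\eta<1$. There is a randomized algorithm that always returns a partition separating $\{s,t\}$, and this partition solves (2.2) with probability at least $1-\eta$. The algorithm has $O(\log n\,\log(n/\eta))$ rounds. Each round consists of two maximum flow computations in networks with $O(m+n\log n)$ arcs, and $\tilde O(m)$ further operations.*

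**Proof.** Let $h=\lceil\ell\ln(n/\eta)\rceil$, and let $\tau_0$ be any guide tree. For $i=0,\dots,h$, compute a maximum flow and a minimum cut in $\mathcal N(\tau_i)$, extract $P_{\tau_i}$ by Lemma 4.1, and draw $\tau_{i+1}$ by Lemma 3.5. Return the partition with the smallest value of $\sigma$ among those found. The cost is as stated.

Each $P_{\tau_i}$ is feasible for (2.2), so $\sigma(P_{\tau_i})\ge\sigma(P^*)$. Applying (4.1) conditionally on the earlier rounds gives

$$\mathbb E\,\Phi(\tau_h)\le n\,(1-1/\ell)^h\le\eta .$$

As $\Phi$ is a nonnegative integer, $\Phi(\tau_h)=0$ with probability at least $1-\eta$. In that event, apply (4.1) to $\tau_h$. Its left-hand side is nonnegative, so $\sigma(P_{\tau_h})\le\sigma(P^*)$. □

We now return to the inequalities (2.1). Fix $s\in T$, and let $\bar P$ be a partition of maximum violation. There are two cases.

*Case 1: $\bar P$ does not separate $T$.* Add a new node $t$ to $G$, joined to $s$ by an edge of weight zero, and solve (2.2) in the enlarged graph. Adding the part $\{t\}$ to a partition of $V$ lowers $\sigma$ by exactly one. Deleting $t$ from a partition of $V\cup\{t\}$ raises $\sigma$ by at most one. So deleting $t$ from an optimal solution gives a partition $P$ that minimizes $\sigma$ over all partitions of $V$. Its violation is at least $-\sigma(P)\ge-\sigma(\bar P)$, and hence is maximum.

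*Case 2: $\bar P$ separates $T$.* Then $\bar P$ separates $\{s,t\}$ for some $t\in T\setminus\{s\}$. An optimal solution $P$ of (2.2) for this $t$ also separates $T$. Its violation is $1-\sigma(P)\ge1-\sigma(\bar P)$, and hence is maximum.

The separation algorithm thus calls Theorem 4.3 once for the enlarged graph and once for each $t\in T\setminus\{s\}$, with $\eta=n^{-c}$. It outputs the most violated of the $|T|$ inequalities found, provided that this one is violated. Only the call corresponding to $\bar P$ has to succeed.

If $x$ is polynomially bounded, all capacities can be scaled to polynomially bounded integers. Each maximum flow can then be computed in time $m^{1+o(1)}$ by the algorithm of van den Brand et al. [5]. We have proved the following.

**Theorem 4.4.** *Let $c>0$ be a constant. There is a randomized algorithm that, given $r\in\{1,2\}^V$ and $x\in\mathbb Q_+^E$, either outputs an inequality (2.1) violated by $x$ or reports that it found none. If some inequality (2.1) is violated, it outputs a most violated one with probability at least $1-n^{-c}$.*

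*The algorithm uses $O(|T|\log^2n)$ maximum flow computations in networks with $O(m+n\log n)$ arcs, and $\tilde O(|T|\,m)$ further operations. If $x$ is polynomially bounded, it runs in time $|T|\,m^{1+o(1)}$.*

The numbers of flows and of further operations do not depend on $x$. Note also that Theorem 4.3 makes no assumption on the optimal value. Applied to $x/a$, it therefore separates, with the same number of flows and the same probability guarantee, any family $x(\delta(P))\ge a|P|+b$ with rational $a>0$ and $b$, where $P$ ranges over the partitions that separate $T$.

## 5. A lower bound

The *Orthogonal Vectors problem* asks, for two lists of $N$ vectors in $\{0,1\}^d$, whether some vector of the first list is orthogonal to some vector of the second. The *Orthogonal Vectors conjecture* states that for every $\varepsilon>0$ there is a constant $\kappa$ such that no bounded-error randomized algorithm solves this problem for $d=\lceil\kappa\log N\rceil$ in time $O(N^{2-\varepsilon})$. By Williams [19], it follows from the Strong Exponential Time Hypothesis for randomized algorithms.

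We start from the usual three-layer digraph of an instance. Digraphs of this kind underlie the lower bounds of Krauthgamer and Trabelsi [16] for directed flow problems. Our task is to express its directed cuts through partitions of an undirected graph.

Let $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_{N'}$ be nonzero vectors in $\{0,1\}^d$, with $1\le N'\le N$. Let $H$ be the digraph on

$$U=A\cup B\cup\{w_1,\dots,w_d\},\qquad A=\{a_1,\dots,a_N\},\quad B=\{b_1,\dots,b_{N'}\},$$

with an arc $(b_j,w_k)$ when $\beta_j(k)=1$ and an arc $(w_k,a_i)$ when $\alpha_i(k)=1$. Then $\alpha_i$ and $\beta_j$ are orthogonal if and only if $a_i$ is not reachable from $b_j$. Let $q$ be the number of arcs, and put $\omega=1/(2q)$. Write $d^-(u)$ for the in-degree of $u$, and $d^+(Z)$ for the number of arcs leaving $Z\subseteq U$.

The graph $G$ has node set $U\cup\{s\}$ and terminal set $T=B\cup\{s\}$. Its edges and their values $x(e)$ are as follows:

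- an edge $uv$ of value $\omega$ for each arc $(u,v)$ of $H$;
- an edge $sw_k$ of value $1-\omega\,d^-(w_k)$ for each $k$;
- an edge $sa_i$ of value $1-\omega\,d^-(a_i)+\omega/N$ for each $i$;
- two parallel edges $sb_j$, each of value $1-\omega/2$, for each $j$.

We have $N\le m=O(Nd)$ and $x(E[U])=1/2$. Every edge at $s$ has value at least $1/2$. Since $d^-(a_i)\ge1$, all values lie in $[0,1]$. They have the common denominator $4qN\le4m^2$.

**Lemma 5.1.** *The point $x$ satisfies all cut inequalities, and all inequalities (2.1) whose partition does not separate $T$. It violates some inequality (2.1) if and only if some $\alpha_i$ and $\beta_j$ are orthogonal.*

**Proof.** For $Z\subseteq U$, let $P_Z$ consist of $V\setminus Z$ and the singletons of $Z$. The number of arcs with an end in $Z$ is $\sum_{u\in Z}d^-(u)+d^+(Z)$. Hence

$$\sigma(P_Z)=\omega\Bigl(d^+(Z)+\frac{|Z\cap A|}{N}\Bigr)+(1-\omega)\,|Z\cap B|.\tag{5.1}$$

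Let $P$ be any partition, and let $Z$ be the complement of its part containing $s$. If $P\ne P_Z$, then passing from $P$ to $P_Z$ adds at least one part, and adds edges of total value at most $1/2$ to $\delta(P)$. So in all cases $\sigma(P)\ge\sigma(P_Z)\ge0$. In particular, (2.1) holds whenever $P$ does not separate $T$.

The remaining cut inequalities are $x(\delta(Z))\ge2$ for sets $Z\subseteq U$ containing some $b_j$. The two edges $sb_j$ contribute $2-\omega$. If $Z=\{b_j\}$, an arc leaving $b_j$ contributes a further $\omega$, and such an arc exists since $\beta_j\neq0$. Otherwise an edge from $s$ to another node of $Z$ contributes at least $1/2\ge\omega$.

Finally, each of $P$ and $P_Z$ separates $T$ exactly when $Z$ meets $B$. So a violated inequality exists if and only if $\sigma(P_Z)<1$ for some $Z$ meeting $B$. By (5.1) and $\omega\le1/2$, this means that

$$|Z\cap B|=1,\qquad d^+(Z)=0,\qquad A\not\subseteq Z.$$

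If such a set exists, then some $a_i$ is not reachable from the node of $Z\cap B$. Conversely, if $a_i$ is not reachable from $b_j$, then the nodes reachable from $b_j$ form such a set. □

**Theorem 5.2.** *Assume the Orthogonal Vectors conjecture, and let $0<\gamma\le1$ and $\varepsilon>0$. No bounded-error randomized algorithm decides in time $O(m^{1+\gamma-\varepsilon})$, for all instances with $|T|\le m^\gamma$, whether $x$ violates an inequality (2.1). This holds even if $x\in[0,1]^E$ has a common denominator at most $4m^2$ and satisfies all cut inequalities and all inequalities (2.1) whose partition does not separate $T$.*

**Proof.** Suppose that such an algorithm exists. We may assume $\varepsilon\le\gamma$. Consider two lists of $N$ vectors of dimension $\lceil\kappa\log N\rceil$, with $N$ large. We may assume that no vector is zero, since otherwise the answer is immediate.

Split the second list into $O(N^{1-\gamma})$ groups of at most $N^\gamma-1$ vectors each. For each group, build the instance above from that group and the whole first list. It has $m=O(N\log N)$ edges and $|T|\le N^\gamma\le m^\gamma$ terminals. Run the algorithm $O(\log N)$ times on each instance and take the majority answer.

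By Lemma 5.1, this solves the Orthogonal Vectors problem with bounded error. The total time, including the constructions, is

$$N^{1-\gamma}\cdot N^{1+\gamma-\varepsilon}\,\log^{O(1)}N=O(N^{2-\varepsilon/2})$$

for every constant $\kappa$. This contradicts the conjecture. □

On these instances, Theorem 4.4 gives the running time $m^{1+\gamma+o(1)}$. So, under the conjecture, $1+\gamma$ is the exact exponent of randomized separation for polynomially bounded points with at most $m^\gamma$ terminals. Two questions remain. One is whether the bound of Theorem 4.4 can be attained deterministically. The other is whether it can be improved for dense graphs, since the graphs constructed above are sparse.
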